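# A Short Global Convergence Proof for an Averaged Nonmonotone Trust Region Algorithm with a Constant Penalty Parameter or Restarts

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the global convergence theorem of Z. Yu and J. Yu for their nonmonotone trust region algorithm for equality constrained optimization, with the sign of the multiplier corrected. Under their assumptions (bounded iterates, trial points and Hessian approximations, full rank constraint gradients, and a penalty parameter that remains constant), we show that the stationarity residual tends to zero along the whole sequence, not only along a subsequence. The same proof allows the penalty parameter to grow without any assumed bound, provided the average is restarted whenever the merit value exceeds it. Two examples show that convergence can fail if neither provision is made, or if the sign is left uncorrected.

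## 1. Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$, are of class $C^2$.

Powell and Yuan [1] analyzed a trust region method for (1) based on Fletcher's exact penalty function, and general theories for related methods were developed in [2–4]. Nonmonotone versions [5, 6] follow Grippo, Lampariello, and Lucidi [7] in comparing a trial value with the largest of several earlier values. Zhang and Hager [8] replaced this maximum by a weighted average. Their rule was used in unconstrained trust region methods [9], and Yu and Yu [10] applied it to (1).

The main result of [10], Theorem 11, says that the stationarity residual has lower limit zero. Its proof uses five lemmas for which the reader is referred to [4], and a case analysis of the average. It then treats well-definedness, subsequential feasibility, full feasibility, and optimality separately, referring to [6] for the last.

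Our proof has two lemmas and one argument by contradiction, and it needs only compactness and Taylor's formula. Two observations shorten it. First, the predicted reduction is at least the truncated radius times a continuous function that vanishes only at stationary points. Feasibility and optimality can therefore be treated together. Second, the jumps in the merit value caused by penalty updates are bounded by a telescoping series. So, unlike the classical monotone theories [1–3], we never need to show that the penalty parameter stops changing.

Several ingredients are known. The one-step estimates are of the kind used in [1, 3]. The treatment of the average comes from [8], in the inductive form also used by De Marchi [11]. Estimating the penalty parameter at the moments when it increases is an idea found in El-Alem [2] and in Gill, Murray, Saunders, and Wright [12], who also allow it to be unbounded. Confining the iterates by summing step lengths is a standard device [13, Section 6.4], used for feasibility in [10].

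We now fix the notation. Norms are Euclidean, $g=\nabla f$, and the columns of $A$ are the gradients of the components of $c$. Where $A$ has full column rank, put

$$N=A(A^TA)^{-1},\qquad Z=I-NA^T,\qquad \lambda=-N^Tg. \tag{2}$$

Then $Z=Z^T$ is the orthogonal projector onto $\ker A^T$, and $g+A\lambda=Zg$. A subscript $k$ on these functions means evaluation at $x_k$.

Given a radius $\Delta_k>0$ and a symmetric matrix $B_k$, the normal step is

$$v_k=-\alpha_kN_kc_k,\qquad \alpha_k=\min\{1,\Delta_k/\|N_kc_k\|\}, \tag{3}$$

with $\alpha_k=1$ if $c_k=0$. The tangential step is $h_k=Z_k\omega_k$, where $\omega_k$ solves

$$\min\ (Z_kg_k)^T\omega+\tfrac12\omega^TZ_kB_kZ_k\omega\quad\text{s.t.}\quad\|\omega\|\le\Delta_k. \tag{4}$$

The trial step is $d_k=h_k+v_k$. Note that

$$h_k\perp v_k,\qquad \|d_k\|\le2\Delta_k,\qquad l_k:=c_k+A_k^Td_k=(1-\alpha_k)c_k. \tag{5}$$

The merit function is Fletcher's,

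$$\psi(x,\sigma)=f(x)+\lambda(x)^Tc(x)+\sigma\|c(x)\|^2,\qquad \psi_k=\psi(x_k,\sigma_k).$$

Its weighted average is defined by $Q_0=1$, $F_0=\psi_0$, and

$$Q_{k+1}=\eta_kQ_k+1,\qquad F_{k+1}=\frac{\eta_kQ_kF_k+\psi_{k+1}}{Q_{k+1}}=F_k+\frac{\psi_{k+1}-F_k}{Q_{k+1}}. \tag{6}$$

Section 2 states the algorithm, Section 3 proves convergence, Section 4 gives the two examples, and Section 5 concludes.

## 2. Algorithm

A point $x$ is *stationary* if $Z(x)g(x)=0$ and $c(x)=0$. Write

$$\theta_k=\|c_k\|^2-\|l_k\|^2,\qquad q_k=(g_k+A_k\lambda_k)^Td_k+\tfrac12d_k^TB_kd_k+\big(\lambda(x_k+d_k)-\lambda_k\big)^Tl_k.$$

The predicted, actual, and nonmonotone actual reductions are

$$\begin{aligned}
\mathrm{Pred}_k&=\sigma_k\theta_k-q_k,\\
\mathrm{Ared}_k&=\psi_k-\psi(x_k+d_k,\sigma_k),\\
\mathrm{NAred}_k&=F_k-\psi(x_k+d_k,\sigma_k).
\end{aligned}$$

**Algorithm 1.**

*Step 0.* Choose $x_0$, $\Delta_0>0$, $\sigma_{-1}>0$, $\mu\in(0,1)$, $\eta_{\max}\in[0,1)$, and $0<2\gamma_1\le\gamma_2<1$. Set $k=0$.

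*Step 1.* Stop if $x_k$ is stationary.

*Step 2.* Choose a symmetric $B_k$ and compute $d_k$.

*Step 3.* Set $\sigma_k=\max\{\sigma_{k-1},2q_k/\theta_k\}$ if $c_k\ne0$, and $\sigma_k=\sigma_{k-1}$ otherwise.

*Step 4.* If $k\ge1$, choose $\eta_{k-1}\in[0,\eta_{\max}]$. Compute $F_k$.

*Step 5.* If $\mathrm{NAred}_k\ge\mu\,\mathrm{Pred}_k$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise reject it and set $x_{k+1}=x_k$.

*Step 6.* Choose a positive radius with $\Delta_{k+1}\ge\Delta_k$ after an acceptance, and $\gamma_1\|d_k\|\le\Delta_{k+1}\le\gamma_2\Delta_k$ after a rejection. Increase $k$ by one and return to Step 1.

This is the algorithm of [10], with each trial counted as an iteration, as in the analysis there. Steps 4 and 6 allow every choice of weights and radii permitted in [10]; for $\gamma_1$, take half of the lower contraction constant used there.

Two formulas need comment. The symbol $\nabla\lambda_k$ in [10, (18)] is not defined there, and we read it as the multiplier increment, as in [1, 3]. Also, [10, (5)] omits the minus sign in our (2). That sign is needed for $\psi$ to be Fletcher's function, and it agrees with the Lagrangian gradient used in [10, Section 4]. Without it the theorem is false (Example 7).

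## 3. Global Convergence

We use the three assumptions listed in [10].

**Assumptions**

(A1) All points $x_k$ and $x_k+d_k$ lie in a compact set $\Omega$.

(A2) $\|B_k\|\le M$ for some constant $M$ and all $k$.

(A3) $A(x)$ has full column rank throughout $\Omega$.

We also require *one* of the following conditions.

(C) *Constant penalty:* $\sigma_k=\sigma_0$ for all $k\ge0$.

(R) *Restarts:* Step 4 takes $\eta_{k-1}=0$ whenever $\psi_k>F_{k-1}$.

Condition (C) is the standing assumption made after Lemma 8 of [10], under which Theorems 9–11 of that paper are obtained. It is presented there as costing no generality, but Example 6 shows that it cannot simply be dropped. Condition (R) is an alternative that the user can always enforce.

From now on the algorithm is supposed not to stop. Let $\mathcal I$ be the set of accepted iterations, and put $s_k=\min\{1,\Delta_k\}$.

**Lemma 2.** *Under (A1)–(A3), there are a constant $K>0$ and a continuous function $\varphi:\Omega\to[0,\infty)$, vanishing only at stationary points, such that for all $k\ge0$:*

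(i) $\|d_k\|\le Ks_k$ *and* $\mathrm{Pred}_k\ge\varphi(x_k)s_k$;

(ii) *if* $\sigma_k>\sigma_{k-1}$, *then* $\sigma_k\big(\|c_k\|+\|Z_kg_k\|^2\big)\le K$;

(iii) $|\mathrm{Pred}_k-\mathrm{Ared}_k|\le K\sigma_k\|d_k\|^2$.

*Proof.* All implied constants below are independent of $k$. The maps in (2) are $C^1$ near the compact set $\Omega$, so they are bounded and Lipschitz on $\Omega$. Also $\|d_k\|\le\min\{2\Delta_k,\operatorname{diam}\Omega\}=O(s_k)$.

Fix $a\in(0,1]$ such that $aM$, $a\|Zg\|$, and $a\|Nc\|$ are at most $1$ on $\Omega$. Then $\alpha_k\ge as_k$, so (5) gives

$$\theta_k=\alpha_k(2-\alpha_k)\|c_k\|^2\ge as_k\|c_k\|^2. \tag{7}$$

Since $g_k+A_k\lambda_k=Z_kg_k$ is orthogonal to $v_k$,

$$q_k=\Big[(Z_kg_k)^Th_k+\tfrac12h_k^TB_kh_k\Big]+\Big[(h_k+\tfrac12v_k)^TB_kv_k+\big(\lambda(x_k+d_k)-\lambda_k\big)^Tl_k\Big].$$

The first bracket is the optimal value of (4). Testing the feasible point $\omega=-as_kZ_kg_k$ shows that it is at most $-\frac12as_k\|Z_kg_k\|^2$. The second bracket is $O(\|d_k\|\|c_k\|)$, because $v_k$ and $l_k$ are $O(\|c_k\|)$ and the factors multiplying them are $O(\|d_k\|)$. Hence, for a constant $b>0$,

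$$2q_k\le as_k\big(b\|c_k\|-\|Z_kg_k\|^2\big). \tag{8}$$

We have $\sigma_k\theta_k\ge2q_k$, by Step 3 if $c_k\neq0$ and by (8) if $c_k=0$. Thus $\mathrm{Pred}_k\ge\max\{\frac12\sigma_k\theta_k,-q_k\}$. By (7) and (8), part (i) holds with

$$\varphi=\tfrac a2\max\big\{\sigma_{-1}\|c\|^2,\ \|Zg\|^2-b\|c\|\big\}.$$

This function vanishes only where $c=0$ and $Zg=0$.

If $\sigma_k>\sigma_{k-1}$, then $c_k\ne0$ and $\sigma_k\theta_k=2q_k$. Now (7) and (8) give

$$\sigma_k\|c_k\|^2+\|Z_kg_k\|^2\le b\|c_k\|.$$

Therefore $\sigma_k\|c_k\|\le b$ and $\sigma_k\|Z_kg_k\|^2\le b\sigma_k\|c_k\|\le b^2$, which proves (ii).

Finally, with $x^+=x_k+d_k$, the definitions give

$$\begin{aligned}
\mathrm{Pred}_k-\mathrm{Ared}_k={}&f(x^+)-f_k-g_k^Td_k-\tfrac12d_k^TB_kd_k\\
&+\big[\lambda(x^+)+\sigma_k(c(x^+)+l_k)\big]^T\big(c(x^+)-l_k\big).
\end{aligned}$$

By (A2) and Taylor's formula on the convex hull of $\Omega$, the first line on the right and $c(x^+)-l_k$ are both $O(\|d_k\|^2)$. The square bracket is $O(\sigma_k)$, since $\sigma_k\ge\sigma_{-1}>0$. This proves (iii). □

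**Lemma 3.** *Assume (A1)–(A3) and either (C) or (R). Then $\psi_k\le F_k$ for all $k$, and $\sum_{k\in\mathcal I}\mathrm{Pred}_k<\infty$.*

*Proof.* Let $p_k=\mu\,\mathrm{Pred}_k$ for $k\in\mathcal I$ and $p_k=0$ otherwise, and let $e_k=(\sigma_{k+1}-\sigma_k)\|c_{k+1}\|^2$. Both are nonnegative.

Suppose that $\psi_k\le F_k$, as is true for $k=0$. Whether the step is accepted or rejected,

$$\psi_{k+1}=\psi(x_{k+1},\sigma_k)+e_k\le F_k-p_k+e_k. \tag{9}$$

If $\psi_{k+1}\le F_k$, then $\psi_{k+1}\le F_{k+1}$ by (6). Otherwise $e_k>0$, so (C) fails, and (R) gives $F_{k+1}=\psi_{k+1}$. By induction, the first assertion and (9) hold for all $k$.

The recursion for $Q_k$ gives $1\le Q_k\le1/(1-\eta_{\max})$. Hence (6) and (9) yield

$$(1-\eta_{\max})\,p_k\le F_k-F_{k+1}+e_k. \tag{10}$$

By Lemma 2(ii),

$$e_k\le K^2\,\frac{\sigma_{k+1}-\sigma_k}{\sigma_{k+1}^2}\le\frac{K^2}{\sigma_k}-\frac{K^2}{\sigma_{k+1}},$$

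so $\sum_k e_k\le K^2/\sigma_0$. Since $F_k\ge\psi_k\ge\min_\Omega(f+\lambda^Tc)$, summing (10) completes the proof. □

**Theorem 4.** *Assume (A1)–(A3) and either (C) or (R). If Algorithm 1 does not stop at a stationary point, then*

$$\lim_{k\to\infty}\big(\|Z_k^Tg_k\|+\|c_k\|\big)=0. \tag{11}$$

*Proof.* By compactness and continuity, it suffices to show that every accumulation point $\bar x$ of $\{x_k\}$ is stationary. Suppose that $\bar x$ is not. Choose $\rho,\varepsilon>0$ such that $\varphi\ge\varepsilon$ and $\|c\|+\|Zg\|^2\ge\varepsilon$ on

$$U=\{x\in\Omega:\|x-\bar x\|\le2\rho\}.$$

Lemmas 2(i) and 3 give

$$\sum_{k\in\mathcal I,\ x_k\in U}s_k<\infty. \tag{12}$$

Take $k_0$ such that $\|x_{k_0}-\bar x\|\le\rho$ and the terms of (12) with $k\ge k_0$ sum to at most $\rho/K$. If $x_{k_0},\dots,x_k\in U$, then Lemma 2(i) gives $\|x_{k+1}-x_{k_0}\|\le\rho$, so $x_{k+1}\in U$. Thus $x_k\in U$ for all $k\ge k_0$. By Lemma 2(ii), it follows that $\sigma_k\le\bar\sigma:=\max\{\sigma_{k_0},K/\varepsilon\}$ for all $k$.

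If an iteration $k\ge k_0$ is rejected, then $\mathrm{Ared}_k\le\mathrm{NAred}_k<\mu\,\mathrm{Pred}_k$ by Lemma 3. Parts (i) and (iii) of Lemma 2 now give

$$(1-\mu)\varepsilon s_k\le(1-\mu)\mathrm{Pred}_k<\mathrm{Pred}_k-\mathrm{Ared}_k\le K^2\bar\sigma s_k\|d_k\|.$$

Consequently

$$\Delta_{k+1}\ge\gamma_1\|d_k\|>\frac{\gamma_1(1-\mu)\varepsilon}{K^2\bar\sigma}.$$

Accepted steps never reduce the radius, so $\inf_k\Delta_k>0$. By (12), $\mathcal I$ is then finite. But this means that $\Delta_{k+1}\le\gamma_2\Delta_k$ for all large $k$, so $\Delta_k\to0$, a contradiction. □

Case (C) of Theorem 4 contains Theorems 9, 10, and 11 of [10], with limits in place of the lower limits in the last two. It also rules out an endless run of rejections, since such a run would keep $x_k$ at a nonstationary point.

*Remark 5.* Conditions (C) and (R) serve only to give $\psi_k\le F_k$, and this inequality is needed only for large $k$. Under (A1)–(A3), therefore, (11) holds for every infinite run in which eventually $\psi_k\le F_k$. For instance, it is enough that $\sigma_k$ be constant from some *accepted* iteration $j$ onward. In that case $\psi_{j+1}\le F_j$, and the induction in Lemma 3 starts at $j+1$.

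## 4. Test Examples

Both examples satisfy (A1)–(A3) and can be checked by hand. The first shows that these assumptions alone do not imply even subsequential convergence of the residual to zero.

**Example 6** (neither (C) nor (R)). Let $n=m=1$, $f=0$, $c(x)=x/100$, and $x_0=10$. Take the values used in the experiments of [10]: $\Delta_0=0.1$, $\sigma_{-1}=1$, $\mu=0.1$, and $\eta_k=3/4$. Take $B_k=1$, which is what the BFGS rule there produces. Multiply the radius by $1.2$ after an acceptance and halve it after a rejection, as the parameters there allow.

Here $\lambda=0$ and $Z=0$. Put $\tau_k=10^{-4}\sigma_k$. As long as $\Delta_k\le x_k$,

$$d_k=-\Delta_k,\qquad q_k=\tfrac12\Delta_k^2,\qquad\psi_k=\tau_kx_k^2,\qquad\tau_k=\max\Big\{\tau_{k-1},\frac{\Delta_k}{2x_k-\Delta_k}\Big\}.$$

Thus $\tau_0=1/199$, and the first step is accepted because $\mathrm{NAred}_0=2\,\mathrm{Pred}_0$. Then $x_1=9.9$, $\Delta_1=0.12$, $\tau_1=1/164$, and

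$$\psi_1-F_0=\frac{98.01}{164}-\frac{100}{199}>0.09.$$

Let $k\ge1$ and suppose that iterations $1,\dots,k-1$ were rejected. Then $x_k=9.9$, $\tau_k=\tau_1$, and $\Delta_k=0.12\cdot2^{1-k}$. Since $Q_1=7/4$ and $Q_j\ge2$ for $j\ge2$, (6) gives

$$\psi_k-F_k=(\psi_1-F_0)\prod_{j=1}^k\Big(1-\frac1{Q_j}\Big)>0.09\cdot\frac37\cdot2^{1-k}>\frac{\Delta_k}4.$$

On the other hand, $\mathrm{Ared}_k\le2\tau_1x_1\Delta_k<\Delta_k/8$. So $\mathrm{NAred}_k<0$, and iteration $k$ is rejected too. Hence $\|c_k\|=0.099$ for all $k\ge1$, even though $\sigma_k$ is constant from $k=1$ onward.

**Example 7** (the sign of the multiplier). Suppose that $\lambda=+N^Tg$ is used in place of (2). Write $x=(y,z)$, and let $f=y-z/2$ and $c=z$. Take $x_0=(1,1)$, $\Delta_0=\sigma_{-1}=1$, $\mu=1/2$, $B_k=-2I$, and $\eta_k=0$. Keep the radius after an acceptance and halve it after a rejection.

Now $\psi=y-z+\sigma z^2$ and $F_k=\psi_k$. For $\Delta_k\le z_k$ we have $d_k=-(\Delta_k,\Delta_k)$ and $q_k=-2\Delta_k^2$. So $\sigma_k$ stays equal to $1$, and

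$$\frac{\mathrm{NAred}_k}{\mathrm{Pred}_k}=\frac{2z_k-\Delta_k}{2z_k+\Delta_k}.$$

This ratio is $1/3$ when $\Delta_k=z_k$ and $3/5$ when $\Delta_k=z_k/2$. Rejections and acceptances therefore alternate, and all iterates and trial points lie in $[0,1]^2$. Both (C) and (R) hold, yet $\|Z_kg_k\|=1$ for every $k$.

## 5. Conclusion

With the multiplier sign corrected, the convergence theorem of [10] follows from one lemma on a single step, one telescoping sum, and one argument near an accumulation point. Under (A1)–(A3) and the constant penalty assumption of that paper, every accumulation point is stationary. The constant penalty assumption cannot simply be omitted, but it can be replaced by a restart rule that needs no additional function evaluations.
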